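# Jumps in Metric-Space Conditional Means That Scalar Tests Cannot See

Claude

*Autonomous unpublished manuscript*

### With an Application to Covariance Data

**Abstract.** Tests for jumps in conditional Fréchet means promise to find discontinuities that scalar summaries of the outcome miss. This article determines when that advantage is real. I define the *visibility* of jumps of relative size $\delta$ as the squared jump that the best normalized summary, kernel or Hilbert embedding, fixed in advance, is guaranteed to show. In every bounded separable Hadamard space, visibility is controlled from above and below by an approximate factorization norm of the squared distance. For $D\times D$ covariance matrices with the affine-invariant metric and eigenvalues in a fixed interval, it equals $D^{-\Theta(\log(1/\delta))}$ for small $\delta$ and $D\ge16\log^2(1/\delta)$. A test in the native space needs a sample size that does not depend on $D$. No such dimension effect occurs for metrics of negative type. In certain singular Hadamard spaces, even adaptively chosen summaries fail. There, assuming that learning parity with noise is hard, any fixed rate of non-compliance makes jump detection computationally intractable.

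## 1 Introduction

A researcher who observes networks, distributions or covariance matrices around a cutoff has two options. She can reduce each object to numbers and run standard regression discontinuity (RD) analyses (Hahn et al., 2001). Or she can keep the objects and compare their conditional Fréchet means (Petersen and Müller, 2019). Van Dijcke (2025) develops a test of the second kind. In two applications it rejects where regressions on scalar summaries do not, and he takes this as evidence for working in the native metric space. Such evidence leaves a basic question open. Were the summaries poorly chosen, or are there jumps that no choice of summaries would have revealed?

This article shows that the answer depends on the geometry. I first consider summaries that are fixed in advance but otherwise arbitrary. They may be random, nonlinear and infinite in number, so kernels and Hilbert embeddings are included. In a bounded Hadamard space, such summaries can be guaranteed to register mean jumps exactly when the squared distance is uniformly close to an inner product of short vectors (Theorem 3.2). Metrics of negative type have this property in every dimension (Corollary 3.3). These include all the metrics in the simulations and applications of Van Dijcke (2025).

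The main result is that a standard geometry for covariance matrices behaves very differently. Take $D\times D$ matrices with the affine-invariant metric and eigenvalues in a fixed interval, however narrow. Consider jumps equal to a small fraction $\delta$ of the diameter. A native test detects them with $O(\delta^{-3})$ observations under a Lipschitz trend, whatever $D$ is. For large $D$, the best summaries fixed in advance guarantee a squared jump of only
$$D^{-\Theta(\log(1/\delta))}$$
(Theorem 3.4). In particular, for every power $k$ there are jumps of constant relative size that escape any pre-specified battery of $D^k$ separate scalar tests, each using $D^k$ observations of a summary with $D^k$ levels (Theorem 3.5). A separation also occurs for $3\times3$ matrices as the condition number grows, but not for $2\times2$ matrices (Theorem 3.6).

On a Hadamard manifold, summaries work again once they are tailored to the Fréchet mean on one side of the cutoff. In singular spaces even this fails. I give three-dimensional Hadamard spaces with a jump of one sixth of the diameter that escapes adaptively chosen summaries and all tests based on pairwise distances (Theorem 3.7). In higher-dimensional versions, under a standard cryptographic assumption, a jump that is easy to detect in a sharp design cannot be detected in polynomial time in a fuzzy one (Theorem 3.8).

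The article relates to three literatures. First, it complements work on inference for Fréchet means (Dubey and Müller, 2019; Van Dijcke, 2025; Song et al., 2026; Cai et al., 2026; Miyazaki and Im, 2026). That work constructs procedures in the native space. To my knowledge, it does not establish when they are needed. Kurisu et al. (2026) conduct RD inference after embedding the outcomes in a Hilbert space. Corollary 3.3 supports that strategy for metrics of negative type. Theorem 3.4 shows that no bounded embedding extends it to the affine-invariant metric uniformly in the dimension.

Second, kernel and energy statistics can separate any two fixed distributions under suitable conditions (Gretton et al., 2012; Lyons, 2013), while curvature restricts which geodesic kernels are positive definite (Feragen et al., 2015). The present question is quantitative and concerns all kernels at once. It resembles the study of embeddings in classification by Ben-David et al. (2002).

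Finally, the proofs borrow ideas from complexity theory and harmonic analysis. Approximate factorization norms come from Linial and Shraibman (2009). The use of Bessel's inequality against summaries comes from statistical query lower bounds (Kearns, 1998; Blum et al., 1994; Feldman, 2017). Verbin and Yu (2011) hide parities in cycles, and Li and Woodruff (2016) use such constructions for spectral functions of matrices. The $3\times3$ result uses an estimate of Lafforgue (2008). The singular spaces are those on which Hamada and Hirai (2021) optimize, and Hardt and Moitra (2013) study a related planted-subspace problem. The new step is to show that these hidden structures move a Fréchet mean.

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplement.

## 2 Setup and Motivation

### 2.1 Conditional Fréchet Means and Variances

Let $(\Omega,d)$ be a separable metric space, scaled to have diameter one. For a law $P$ on $\Omega$, write $Pf=\int f\,dP$ and
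$$M_P(\omega)=P\,d^2(\cdot,\omega),\qquad V(P)=\inf_\omega M_P(\omega),\qquad m(P)=\operatorname*{argmin}_\omega M_P(\omega).$$
Let $P_x$ be the law of the outcome $Y$ given $X=x$, with one-sided limits $P_\pm$ at a cutoff $c$. The *jump* is
$$J=J(P_-,P_+)=d\big(m(P_-),m(P_+)\big).$$
Because of the scaling, $J$ is a fraction of the diameter. The test of Van Dijcke (2025) estimates $V(P_+)-V(P_-)$ and
$$F=V\big(\tfrac12P_++\tfrac12P_-\big)-\tfrac12V(P_+)-\tfrac12V(P_-).$$
In a Hadamard space, that is, a complete CAT(0) space, means are unique and $F\ge J^2/4$ by (H1) in the Supplement.

### 2.2 Scalar Summaries and Visibility

A summary is a Borel function $f:\Omega\to\mathbb R$. An RD regression of $f(Y)$ on $X$ estimates $\Delta f=P_+f-P_-f$. To allow many summaries, let $\phi:\Omega\to\ell^2$ be Borel with $\sup_y\|\phi(y)\|\le1$, and call it a *feature map*. Define the *visibility*
$$v(\delta)=\sup_\phi\ \inf_{J(P_-,P_+)\ge\delta}\ \|\Delta\phi\|^2 .$$

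This definition covers three practices.

- A random summary with $E f(y)^2\le1$ for all $y$ gives a feature map $y\mapsto f(y)\in L^2$, with $\|\Delta\phi\|^2=E(\Delta f)^2$. Conversely, a Gaussian combination of the coordinates of $\phi$ is such a summary.
- A continuous positive definite kernel bounded by one gives a feature map for which $\|\Delta\phi\|$ is the maximum mean discrepancy.
- A bounded Hilbert embedding is a feature map after scaling.

The map $\phi$ may depend on $\Omega$ and $\delta$, but not on $P_\pm$. Section 3.4 removes this restriction.

### 2.3 Motivating Settings

**Example 2.1 (Negative type).** A metric has negative type if $d(y,\omega)=\|\Phi(y)-\Phi(\omega)\|^2$ for some map $\Phi$ into a Hilbert space. Subsets of Hilbert spaces have negative type, which covers Laplacians with the Frobenius metric and univariate distributions with the 2-Wasserstein metric. So do spheres, which cover compositional data, and real hyperbolic spaces (Faraut and Harzallah, 1974; Lyons, 2013).

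**Example 2.2 (Covariance matrices).** For $\kappa>1$, let $\mathcal S_{D,\kappa}$ be the symmetric $D\times D$ matrices with eigenvalues in $[1/\kappa,\kappa]$, and let
$$d(A,B)=\frac{\|\log(A^{-1/2}BA^{-1/2})\|_F}{2\sqrt D\,\log\kappa}.$$
This is the affine-invariant metric (Pennec et al., 2006), scaled to diameter one. The positive definite matrices form a Hadamard manifold. The subset $\mathcal S_{D,\kappa}$ is closed and convex because weighted geometric means are monotone (Bhatia, 2007).

**Example 2.3 (Weighted flags).** Let $W=\mathbb F_q^D$. A basis $e_1,\dots,e_D$ and a vector $b\in[0,\infty)^D$ with $\|b\|\le1$ define a family of subspaces
$$V_\tau=\operatorname{span}\{e_i:b_i\ge\tau\},\qquad 0<\tau\le1 .$$
Let $\mathcal B_{q,D}$ be the set of these families. Any two can be written in a common basis, and their distance is then $\|b-b'\|/\sqrt2$. This is a ball in a Euclidean building and a compact $D$-dimensional Hadamard space. Geodesics are linear in a common basis, which Gaussian elimination finds in polynomial time (Hamada and Hirai, 2021, Lemma 2.4 and Proposition 2.5).

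I identify a vector $y\ne0$ with the point given by $e_1=y$ and $b=(1,0,\dots,0)$, and the zero vector with $b=0$. The Fréchet mean of a random vector then records linear constraints that it usually satisfies.

### 2.4 A Jump Test in the Native Space

A simple test serves as the benchmark. On each side of $c$, take the outcomes whose $X_i$ lie within $h$ of $c$, and form the inductive mean of Sturm (2003). It starts at the first outcome, and its $k$th step moves a fraction $1/k$ along the geodesic toward the $k$th outcome. Call the two results $\hat m_\pm$. Reject $J=0$ when $d(\hat m_-,\hat m_+)\ge\delta/2$.

## 3 Main Results

### 3.1 Assumptions

**L1 (Geometry).** $\Omega$ is a separable Hadamard space of diameter one.

**L2 (Sampling).** The pairs $(Y_i,X_i)$, $i\le n$, are i.i.d., and $X$ has density at least $f_0>0$ on $[c-1,c+1]$.

**L3 (Continuity).** On each side of $c$, the total variation distance from $P_x$ to its limit $P_\pm$ is at most $\Lambda|x-c|$.

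All the hard instances below are piecewise constant, meaning that $P_x=P_\pm$ on the two sides. The failures of scalar tests therefore owe nothing to smoothing bias.

**Proposition 3.1.** *Under L1–L3, let $0<\delta\le1$ and $h=\min\{1,\delta/(8\Lambda)\}$. The test of Section 2.4 has error probability at most $264/(nf_0h\delta^2)$, both when $J=0$ and when $J\ge\delta$.*

This follows directly from Sturm's results. The bound does not depend on the space.

### 3.2 When Summaries Suffice

Define the approximate factorization norm of the squared distance by
$$\gamma(\varepsilon)=\inf\Big\{\sup_\omega\|\psi(\omega)\|:\ \sup_{y,\omega}\big|d^2(y,\omega)-\langle\phi(y),\psi(\omega)\rangle\big|\le\varepsilon\Big\},$$
where $\phi$ ranges over feature maps and $\psi$ over all maps from $\Omega$ to $\ell^2$.

**Theorem 3.2 (Characterization).** *Under L1, for $0<\delta\le1/4$,*
$$\frac{\delta^4}{4\,\gamma(\delta^2/4)^2}\ \le\ v(\delta)\ \le\ \frac{529}{\gamma(3\sqrt\delta)^2}.$$

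Thus, along a sequence of spaces, $v(\delta)$ stays away from zero for every $\delta$ if and only if $\gamma(\varepsilon)$ stays bounded for every $\varepsilon>0$. The right-hand inequality is the substantive one. It says that any summaries that register all mean jumps can be used to reconstruct the metric linearly.

**Corollary 3.3 (Negative type).** *Let $\Omega$ have negative type and diameter at most one. It need not be Hadamard. Then $\gamma(0)\le16$, and a single feature map satisfies*
$$F\le8\|\Delta\phi\|,\qquad |V(P_+)-V(P_-)|\le16\|\Delta\phi\|$$
*for all $P_\pm$.*

In these spaces a native test may well beat a particular list of summaries. But both of its population signals are dominated by that of one random summary, with constants free of the dimension.

### 3.3 Covariance Matrices

**Theorem 3.4 (Visibility for covariance matrices).** *For every $\kappa>1$ there are $c_1,C_1,\delta_0>0$ such that, in $\mathcal S_{D,\kappa}$,*
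$$D^{-C_1\log(1/\delta)}\ \le\ v(\delta)\ \le\ D^{-c_1\log(1/\delta)}$$
*whenever $\delta\le\delta_0$ and $D\ge16\log^2(1/\delta)$.*

For comparison, a convex subset of a Hilbert space has $v(\delta)\ge\delta^2$, by taking $\phi(y)=y-\omega_0$ for any $\omega_0\in\Omega$. This applies to the same matrices with the Frobenius or log-Euclidean metric.

The next theorem gives the upper bound in a stronger form. It also covers unbounded summaries, their whole distributions, and the power of actual tests. Write
$$\mathrm{KS}(f)=\sup_t|P_+(f\le t)-P_-(f\le t)|.$$

**Theorem 3.5 (Invisible jumps).** *For every $\kappa>1$ there is $\varrho\in(0,1/e)$ with the following property. Let $j\ge3$ be an integer, $D\ge16j^2$ and $K=D^{(j-1)/2}$. There is a finite family of pairs $(P_-^\theta,P_+^\theta)$ of laws on $\mathcal S_{D,\kappa}$, each with $J\ge\varrho^j$, such that for $\theta$ drawn uniformly:*

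*(a) Every feature map has $E_\theta\|\Delta\phi\|^2\le1/K$.*

*(b) Every summary has $E_\theta\,\mathrm{KS}(f)^2\le(\log_2K)^2/K$.*

*(c) Let $f_1,\dots,f_p$ be summaries with at most $B$ values each. For each $l$, take any test based on $(X_i,f_l(Y_i))_{i\le n}$ that has level $\alpha_l$ when $Y$ is independent of $X$. In the piecewise-constant model, the probability that at least one test rejects, averaged over $\theta$, is at most*
$$\sum_l\alpha_l+p\sqrt{nB/K}.$$

Part (b) rules out a rescue by standardization. Chebyshev's inequality bounds $|\Delta f|$ by $6\sqrt{\mathrm{KS}(f)}$ times the standard deviation of $f$ under $(P_++P_-)/2$.

The construction is as follows. Variables have either high or low variance, according to an unknown pattern. Some outcomes correlate the variables in rings of length $j$. To the right of the cutoff, the sign of each ring matches the parity of its number of low-variance members. To the left, the sign is random. Curvature makes the Fréchet mean respond to this interaction of order $j$, with a loss that is exponential in $j$ but free of $D$. A summary can respond only if it anticipates the pattern, and at least $K$ patterns are mutually orthogonal.

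The constant $\varrho$ from the proof is small. With large condition numbers, a sizeable jump can be hidden in the dimension of diffusion tensors.

**Theorem 3.6 (Small matrices).** *In $\mathcal S_{2,\kappa}$, $v(\delta)\ge\delta^4/4096$ for all $\kappa>1$ and $\delta\le1/4$. In $\mathcal S_{3,\kappa}$, $v(1/20)\le16\kappa^{-1/4}$ for all sufficiently large $\kappa$.*

### 3.4 Adaptive Summaries and Computation

Suppose $\Omega$ is a closed convex subset of a Hadamard manifold and $m_-=m(P_-)$ is known. Let $\phi(y)=\log_{m_-}y$. Then $P_-\phi=0$. Also, $M_{P_+}$ is 2-strongly convex with gradient $-2P_+\phi$ at $m_-$, so $\|\Delta\phi\|\ge J$. For covariance matrices, then, a native first step makes summaries useful again. This remedy does not extend to all Hadamard spaces.

Write $U_H$ for the uniform law on a subspace $H\subset W$.

**Theorem 3.7 (Adaptive summaries).** *In $\mathcal B_{q,D}$ with $D\ge3$, let $P_-=U_W$ and $P_+=U_H$ for a hyperplane $H$. Then $J\ge1/(2D)$. Below, power is averaged over $H$, and size is computed at $P_+=P_-$.*

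*(a) Suppose a procedure knows $P_-$ and chooses $p$ summaries one after another. After each choice it is told $\Delta f$ up to an error of at most $\eta\,\mathrm{sd}_{P_-}(f)$. The errors can be chosen so that its power exceeds its size by at most $p/(\eta^2q^{D-2})$.*

*(b) In the piecewise-constant model, any test based on the $X_i$ and the distances $d(Y_i,Y_k)$ has power at most its size plus $n^2/q^{D-2}$.*

Part (a) is the statistical query model. It describes an analyst who relies on each regression only to within its margin of error. For $D=3$ the jump is at least $1/6$, so Proposition 3.1 detects it with a bounded number of observations. Both bounds in the theorem vanish as $q\to\infty$.

Summaries also matter because they can be subtracted, which is how RD analysis corrects for non-compliance. Consider a piecewise-constant fuzzy design with $X$ uniform on $[c-1,c+1]$ and observed treatment $T$. A known dyadic fraction $\pi$ of units comply, and their untreated and treated outcome laws are $Q_0$ and $Q_1$. The others are always treated and have outcome law $Q_a$. The jump for compliers is $J_c=d(m(Q_0),m(Q_1))$.

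The last result uses the standard assumption on learning parity with noise (Blum et al., 1993).

**C1 (Hardness).** Fix $\nu\in(0,1/2)$ and draw $s$ uniformly from $\mathbb F_2^{D-1}$. Consider independent pairs $(a,a\cdot s+e)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(\nu)$. Every randomized polynomial-time algorithm distinguishes polynomially many such pairs from uniform vectors with advantage $o(1)$.

**Theorem 3.8 (Non-compliance).** *Let the outcomes be vectors in $\mathbb F_2^D\subset\mathcal B_{2,D}$, and consider testing $J_c=0$ against $J_c\ge1/(2D)$ as $D\to\infty$.*

*(a) If $\pi=1$, a polynomial-time test has both error probabilities below $0.05$ with $O(D^2)$ observations.*

*(b) For any fixed $\pi>0$, some test achieves this with $O(D^6)$ observations.*

*(c) Under C1, for any fixed $\pi\in(0,1)$, every polynomial-time test using polynomially many observations has worst-case power at most its size plus $o(1)$.*

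## 4 Conclusion

Whether native analysis can be replaced by pre-specified summaries is a property of the metric, and the factorization norm of the squared distance measures it. Metrics of negative type allow the replacement at a cost free of the dimension. For affine-invariant covariance data the cost is $D^{\Theta(\log(1/\delta))}$. In singular spaces, adaptivity does not remove the obstacle.

These are worst-case results, and they do not say how often invisible jumps occur in data. The exact constant in the exponent of Theorem 3.4 remains open. So does the visibility of multivariate Wasserstein spaces and of phylogenetic tree space.

---

# Supplement

## A Preliminaries

The following facts hold under L1 (Sturm, 2003).

- **(H1)** $M_P(\omega)-V(P)\ge d^2(\omega,m(P))$.
- **(H2)** $d(m(P),m(Q))\le W_1(P,Q)$, where $W_1$ is the 1-Wasserstein distance. Also, $m(P)$ lies in every closed convex set that supports $P$.
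- **(H3)** $d^2(\omega',z)-d^2(\omega,z)-d^2(\omega',z')+d^2(\omega,z')\le2d(\omega,\omega')\,d(z,z')$.
- **(H4)** The inductive mean of $k$ i.i.d. draws from $P$ has mean squared distance at most $V(P)/k$ from $m(P)$.

Since the diameter is one, $M_P$ is 2-Lipschitz and $W_1$ is at most the total variation distance.

For a factorization $\langle\phi(y),\psi(\omega)\rangle$, call $\sup\|\phi\|\cdot\sup\|\psi\|$ its *cost*. A sum of factorized kernels has a factorization whose cost is at most the sum of the costs. To see this, rescale each pair so that its two suprema are equal, and concatenate.

**Proof of Proposition 3.1.** Condition on which observations fall in each window. The outcomes in a window are then i.i.d. from a law within total variation $\Lambda h\le\delta/8$ of $P_\pm$. By (H2), the mean of that law is within $\delta/8$ of $m(P_\pm)$.

By Chebyshev's inequality, a window holds fewer than $nf_0h/2$ observations with probability at most $4/(nf_0h)$. Otherwise, by (H4), its inductive mean has sampling error at least $\delta/8$ with probability at most $128/(nf_0h\delta^2)$. Outside these four events, $|d(\hat m_-,\hat m_+)-J|<\delta/2$. ∎

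## B Proofs for Section 3.2

**Proof of Theorem 3.2, left inequality.** Suppose $\langle\phi,\psi\rangle$ approximates $d^2$ within $\delta^2/4$, with $\|\psi\|\le\Gamma$. Let $J\ge\delta$ and $m_\pm=m(P_\pm)$. Adding (H1) for the two laws gives
$$2\delta^2\le\Delta\big[d^2(\cdot,m_-)-d^2(\cdot,m_+)\big]\le\delta^2+2\Gamma\|\Delta\phi\| .$$
Hence $\|\Delta\phi\|\ge\delta^2/(2\Gamma)$. ∎

**Proof of Theorem 3.2, right inequality.** Let $\phi$ be a feature map with $\|P\phi-Q\phi\|\ge a>0$ whenever $J(P,Q)\ge\delta$. Such pairs exist, so $a\le2$. It suffices to show that $\gamma(3\sqrt\delta)\le23/a$.

*Step 1: close features imply close Fréchet functions.* Let $\|P\phi-Q\phi\|<a$ and $t=\sqrt\delta\le1/2$. For $\omega\in\Omega$, mix a point mass at $\omega$, with weight $1-t$, and the law $P$, with weight $t$. Let $z_P(\omega)$ and $V_P(\omega)$ be the mean and variance of this mixture, and define $z_Q$ and $V_Q$ likewise.

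The two mixtures have features closer than $a$, so $d(z_P(\omega),z_Q(\omega))<\delta$ for every $\omega$. By (H2), $z_Q$ is 1-Lipschitz. Use $z_P(\omega)$ as a competitor in $V_P(\omega')$, and $z_Q(\omega')$ as a competitor in $V_Q(\omega)$. Then (H3) gives
$$(V_P-V_Q)(\omega')-(V_P-V_Q)(\omega)\le2d(\omega,\omega')\,d\big(z_P(\omega),z_Q(\omega')\big)\le2d(\omega,\omega')\{\delta+d(\omega,\omega')\}.$$
Summing over a fine subdivision of a geodesic shows that $V_P-V_Q$ is $2\delta$-Lipschitz.

Since $M_P$ is 2-Lipschitz,
$$tM_P(\omega)\ge V_P(\omega)\ge\min_{r\ge0}\{(1-t)r^2+tM_P(\omega)-2tr\}\ge tM_P(\omega)-2t^2 ,$$
and the same holds for $Q$. So the oscillation of $M_P-M_Q$ is at most $2\delta/t+4t=6\sqrt\delta$.

*Step 2: duality.* Fix $\omega_0$ and let $g_\omega=d^2(\cdot,\omega)-d^2(\cdot,\omega_0)$. Let $\mu$ be a finitely supported signed measure of total mass zero. If $\|\mu\|_1\le2$, then $\mu$ is a difference of two laws. Step 1 and homogeneity therefore give, for every such $\mu$ regardless of its norm,
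$$|\mu g_\omega|\le3\sqrt\delta\,\|\mu\|_1+(6\sqrt\delta/a)\,\|\mu\phi\| .$$

Apply the Hahn–Banach theorem to the subspace $\{(\mu,\mu\phi)\}$ of $\ell^1(\Omega)\oplus\ell^2$. It yields a function $e_\omega$ with $|e_\omega|\le3\sqrt\delta$, a vector $\psi_\omega$ with $\|\psi_\omega\|\le3/a$, and a constant $c_\omega$ such that
$$g_\omega(y)=c_\omega+\langle\phi(y),\psi_\omega\rangle+e_\omega(y).$$
Evaluating at any $y$ gives $|c_\omega|\le5/2+3/a$. Thus $d^2(y,\omega)$ is within $3\sqrt\delta$ of the inner product of $(d^2(y,\omega_0),1,\phi(y))$ and $(1,c_\omega,\psi_\omega)$. The cost is at most $\sqrt3\,(7/2+6/a)\le23/a$. ∎

**Proof of Corollary 3.3.** Translate $\Phi$ so that it vanishes at one point. Then $\|\Phi\|\le1$, and
$$d(y,\omega)=\big\langle(\|\Phi(y)\|^2,1,\sqrt2\,\Phi(y)),\ (1,\|\Phi(\omega)\|^2,-\sqrt2\,\Phi(\omega))\big\rangle .$$
Both vectors have norm at most 2. Their tensor squares factorize $d^2$ at cost 16.

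For the resulting feature map, $s:=\sup_\omega|M_{P_+}(\omega)-M_{P_-}(\omega)|\le16\|\Delta\phi\|$. The two variances differ by at most $s$. The pooled variance is at most $V(P_\pm)+s/2$ for either sign, so $F\le s/2$. ∎

## C Proofs for Section 3.3

Write $L_\Sigma(Y)=\log(\Sigma^{-1/2}Y\Sigma^{-1/2})$. A matrix $\Sigma$ is the Fréchet mean of $P$ if and only if $PL_\Sigma=0$ (Bhatia, 2007, Chapter 6). Constants $C$ depend only on $\kappa$.

**Lemma C.1.** *For every law $P$ on $\mathcal S_{D,\kappa}$ and every $\Sigma\in\mathcal S_{D,\kappa}$,*
$$\|PL_\Sigma\|_F\le C\sqrt D\;d(\Sigma,m(P)).$$

*Proof.* Let $A$ and $B$ be symmetric, with eigenpairs $(\lambda_i,u_i)$ and $(\mu_k,v_k)$. Then
$$\|g(A)-g(B)\|_F^2=\sum_{i,k}\{g(\lambda_i)-g(\mu_k)\}^2\langle u_i,v_k\rangle^2 .$$
So a Lipschitz scalar function is Lipschitz in Frobenius norm. Apply this to $x^{-1/2}$, $\log x$ and $e^x$ on compact intervals. For $Y,\Sigma,\Sigma'\in\mathcal S_{D,\kappa}$, this gives
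$$\|L_\Sigma(Y)-L_{\Sigma'}(Y)\|_F\le C\|\Sigma-\Sigma'\|_F\le C'\|L_\Sigma(\Sigma')\|_F .$$
Take $\Sigma'=m(P)$ and integrate over $Y$. ∎

The next lemma is the key step. It shows that an interaction of order $j$ survives in the matrix logarithm, because all contributions to it have the same sign.

Let $C_w$ be the adjacency matrix of the cycle on $\{1,\dots,j\}$, with weight $w\in\{\pm1\}$ on the edge $\{j,1\}$ and weight 1 on the other edges. For $s\in\{\pm1\}^j$, $S=\operatorname{diag}(s)$ and $0<\rho\le1/4$, define
$$G(s,w)=\operatorname{tr}\Big[S\log\big(e^{-\rho S/2}(I-\rho C_w)e^{-\rho S/2}\big)\Big].$$

**Lemma C.2.** *For $j\ge3$ and independent uniform signs,*
$$(-1)^jE\big[w\,s_1\cdots s_j\,G(s,w)\big]\ge j(\rho^2/6)^j .$$

*Proof.* Put $B_t=e^{-tS/2}(I-\rho C_w)e^{-tS/2}$, so that $G=\operatorname{tr}(S\log B_\rho)$. We have
$$\log B_t=\int_0^\infty\big\{(1+z)^{-1}I-(B_t+zI)^{-1}\big\}\,dz$$
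and
$$\operatorname{tr}\big[S(B_t+zI)^{-1}\big]=\operatorname{tr}\big[Se^{tS}(I+ze^{tS}-\rho C_w)^{-1}\big]=z^{-1}\,\partial_t\log\det(I+ze^{tS}-\rho C_w).$$
With $R=(I+ze^{tS})^{-1}$,
$$\log\det(I+ze^{tS}-\rho C_w)=-\log\det R-\sum_{\ell\ge1}\frac{\rho^\ell}{\ell}\operatorname{tr}(RC_w)^\ell .$$
The series may be differentiated termwise, since $\|R\|\le1$, $\|\partial_tR\|\le1$ and $\|\rho C_w\|\le1/2$. Terms that do not involve $w$ vanish when multiplied by $w$ and averaged.

Expand the trace over closed walks of length $\ell$ on the cycle. A walk that visits vertex $i$ a total of $n_i$ times and crosses the edge $\{j,1\}$ a total of $r$ times contributes
$$w^r\prod_i(1+ze^{ts_i})^{-n_i}.$$
Multiply by $w\,s_1\cdots s_j$ and average. The result is zero if $r$ is even. If $r$ is odd, it is $(-1)^j\prod_iu_{n_i}$, where
$$u_k=\tfrac12\big\{(1+ze^{-t})^{-k}-(1+ze^{t})^{-k}\big\}.$$
Therefore
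$$(-1)^jE[w\,s_1\cdots s_j\,G]=\int_0^\infty\sum_\ell\frac{\rho^\ell}{\ell}\sum_{\substack{\text{walks of length }\ell\\ r\text{ odd}}}\partial_t\prod_iu_{n_i}\Big|_{t=\rho}\ \frac{dz}z .$$

Each $u_k$ is nonnegative and nondecreasing in $t\ge0$, so every term is nonnegative. Keep only $z\in[1,2]$ and the $2j$ walks of length $j$ that go once around the cycle.

For these $z$ and for $0\le t\le1/4$, both numbers $x=ze^{\pm t}$ lie in $[1/3,3]$, where $x/(1+x)^2\ge1/6$. The derivative $\partial_tu_1$ is the average of $x/(1+x)^2$ over these two values. Hence $\partial_tu_1\ge1/6$ and $u_1\ge t/6$. The retained terms sum to at least
$$2\rho^j\cdot j(\rho/6)^{j-1}\cdot\tfrac16\cdot\log2\ \ge\ j(\rho^2/6)^j .\qquad∎$$

**Proof of Theorem 3.5.**

*Construction.* Let $\rho=\min\{1/4,(\log\kappa)/5\}$. Let $N=2^k$ be the largest power of two with $jN\le D$. Then $jN>D/2$ and $N/2>\sqrt D$. Index $jN$ of the coordinates by $(i,x)\in\{1,\dots,j\}\times\mathbb F_2^k$.

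Let $a=(a_1,\dots,a_{j-1})\in(\mathbb F_2^k)^{j-1}$, $a_j=0$ and $w\in\{\pm1\}$. For each $x$, place a copy of $C_w$ on the coordinates $(1,x+a_1),\dots,(j,x+a_j)$. These $N$ cycles are disjoint. Let $A(a,w)$ be the resulting matrix, with zeros elsewhere, and set
$$Y(a,w)=I-\rho A(a,w).$$
Let $\sigma$ be the law of $Y(a,w)$ for uniform $(a,w)$. The matrix determines $(a,w)$, so I identify the two.

Let $\Theta$ be the set of $j$-tuples $\theta=(\theta_1,\dots,\theta_j)$ of nonzero vectors in $\mathbb F_2^k$ that sum to zero. Then
$$|\Theta|\ge(N-1)^{j-2}(N-2)\ge(N/2)^{j-1}\ge K .$$
The functions
$$\chi_\theta(a,w)=w\,(-1)^{\sum_{i<j}\theta_i\cdot a_i},\qquad\theta\in\Theta,$$
have mean zero and are orthonormal in $L^2(\sigma)$.

Let $S_\theta$ be diagonal, with entry $(-1)^{\theta_i\cdot x}$ at $(i,x)$ and zero on the unused coordinates. Put
$$\Sigma=e^{\rho S_\theta},\qquad Z_\theta=\Sigma^{1/2}\exp(-\sigma L_\Sigma)\,\Sigma^{1/2},$$
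where $\sigma L_\Sigma=\int L_\Sigma\,d\sigma$. Writing $[Z]$ for the point mass at $Z$, define
$$P_-^\theta=\tfrac12[Z_\theta]+\tfrac12\sigma,\qquad P_+^\theta=\tfrac12[Z_\theta]+\tfrac12(1+\chi_\theta)\sigma .$$
The spectra of $\Sigma$, $Y(a,w)$ and $Z_\theta$ lie in $[e^{-\rho},e^{\rho}]$, $[e^{-3\rho},e^{3\rho}]$ and $[e^{-5\rho},e^{5\rho}]$, respectively. So all these matrices belong to $\mathcal S_{D,\kappa}$. For every summary,
$$\Delta f=\tfrac12\langle f,\chi_\theta\rangle_{L^2(\sigma)} .\tag{1}$$

*The jump.* By the choice of $Z_\theta$, $P_-^\theta L_\Sigma=0$. Hence $m(P_-^\theta)=\Sigma$ and $P_+^\theta L_\Sigma=\frac12\sigma(\chi_\theta L_\Sigma)$.

The matrix $L_\Sigma(Y(a,w))$ is block diagonal along the cycles, so
$$\operatorname{tr}\big[S_\theta L_\Sigma(Y(a,w))\big]=\sum_xG(s(x),w),\qquad s_i(x)=(-1)^{\theta_i\cdot(x+a_i)} .$$
Since the $\theta_i$ sum to zero, $w\prod_is_i(x)=\chi_\theta(a,w)$ for every $x$. If $(x,a)$ is uniform, then $(x+a_i)_{i\le j}$ is uniform on $(\mathbb F_2^k)^j$. As each $\theta_i$ is nonzero, $s(x)$ is then uniform on $\{\pm1\}^j$. Lemma C.2 gives
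$$\big|\operatorname{tr}[S_\theta\,P_+^\theta L_\Sigma]\big|\ge\tfrac12\,jN(\rho^2/6)^j .$$

Dividing by $\|S_\theta\|_F=\sqrt{jN}$ yields $\|P_+^\theta L_\Sigma\|_F\ge\frac12\sqrt{D/2}\,(\rho^2/6)^j$. By Lemma C.1, $J\ge C^{-1}(\rho^2/6)^j\ge\varrho^j$ for a suitable $\varrho=\varrho(\kappa)<1/e$.

*Part (a).* By (1) and Bessel's inequality,
$$E_\theta(\Delta f)^2\le\frac{\sigma(f^2)}{4K}.\tag{2}$$
Sum this over the coordinates of $\phi$.

*Part (b).* The law $\sigma$ is uniform on $2^r$ points, where $r=k(j-1)+1\le2\log_2K$. Order these points by their value of $f$. Each set $\{f\le t\}$ meets them in an initial segment, and the full segment has $\Delta=0$. Any other segment is a disjoint union of dyadic blocks, with at most one block from each of $r$ generations. Thus
$$\mathrm{KS}(f)^2\le r\sum_{\text{blocks }I}(\Delta1_I)^2 .$$
By (2), each generation contributes at most $1/(4K)$ to the expected sum. So $E_\theta\mathrm{KS}(f)^2\le r^2/(4K)$. This is the classical Rademacher–Menshov argument.

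*Part (c).* Let $I$ range over the level sets of $f_l$ with $\sigma(I)>0$. Since $P_-^\theta(I)\ge\sigma(I)/2$, the chi-squared divergence between the two laws of $f_l(Y)$ is at most $\sum_I2(\Delta1_I)^2/\sigma(I)$. By (2), its average over $\theta$ is at most $B/(2K)$.

Compare the model with the one in which $P_x=P_-^\theta$ for all $x$. The Kullback–Leibler divergence between the two laws of $(X_i,f_l(Y_i))_{i\le n}$ is at most $n$ times that chi-squared divergence. By Pinsker's and Jensen's inequalities, test $l$ rejects with average probability at most $\alpha_l+\sqrt{nB/K}$. Sum over $l$. ∎

**Proof of Theorem 3.4.** Let $\delta_0=\varrho^3$ and $j=\lfloor\log(1/\delta)/\log(1/\varrho)\rfloor$. Then $3\le j\le\log(1/\delta)$ and $\varrho^j\ge\delta$. Theorem 3.5(a) gives $v(\delta)\le D^{-(j-1)/2}$. The upper bound follows because
$$\frac{j-1}2\ge\frac{j+1}4\ge\frac{\log(1/\delta)}{4\log(1/\varrho)}.$$

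For the lower bound, note that $d^2(Y,\Sigma)$ is the average of $\log^2x/(4\log^2\kappa)$ over the eigenvalues $x\in[\kappa^{-2},\kappa^2]$ of $\Sigma^{-1}Y$. Expand $\log x$ in powers of $1-x/\kappa^2$, truncate, and square. For $\varepsilon\le1/2$, this gives a polynomial $\sum_{i\le\ell}c_ix^i$ that approximates this function within $\varepsilon$, with $\ell\le C\log(1/\varepsilon)$ and $\sum_i|c_i|\le C^\ell$.

Now $\operatorname{tr}(\Sigma^{-1}Y)^i$ is the inner product of $Y^{\otimes i}$ with a fixed rearrangement of the entries of $(\Sigma^{-1})^{\otimes i}$. Both arrays have Euclidean norm at most $(\kappa\sqrt D)^i$. Hence
$$\gamma(\varepsilon)\le(C\kappa^2D)^\ell\le D^{C'\log(1/\varepsilon)} .$$
Apply Theorem 3.2. ∎

**Proof of Theorem 3.6.** The positive definite $2\times2$ matrices are isometric to the product of a line and a rescaled hyperbolic plane. So $d^2=d_1^2+d_2^2$, where both terms come from metrics of negative type bounded by one. Corollary 3.3 gives $\gamma(0)\le32$, and Theorem 3.2 gives the first claim.

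For $D=3$ and unit vectors $y,u$, put
$$Y(y)=\kappa^{-1}I+(\kappa-\kappa^{-1})yy^\top,\qquad\Sigma_\beta=I+(\kappa^{-\beta}-1)uu^\top .$$
Let $\varepsilon=\kappa^{-1/4}$. Let $P_-^u$ be the law of $Y(y)$ for $y$ uniform on the circle $\langle y,u\rangle=0$. Define $P_+^u$ in the same way with the circle $\langle y,u\rangle=\varepsilon$.

If $y\perp u$, then $L_{\Sigma_1}(Y(y))=(\log\kappa)(2yy^\top-I+uu^\top)$, which averages to zero. So $m(P_-^u)=\Sigma_1$.

Now let $\langle y,u\rangle=\varepsilon$. The matrix $\Sigma_\beta^{-1}Y(y)$ has eigenvalue $\kappa^{-1}$ in the direction orthogonal to $u$ and $y$. On their span, it has determinant $\kappa^\beta$ and trace $(1+o(1))(\kappa+\kappa^{\beta+1/2})$ as $\kappa\to\infty$. Its log-eigenvalues, divided by $\log\kappa$, therefore tend to $(3/2,-1/2,-1)$ for $\beta=1$ and to $(1,-1/2,-1)$ for $\beta=1/2$. Consequently
$$M_{P_+^u}(\Sigma_1)-M_{P_+^u}(\Sigma_{1/2})\to\frac{5/4}{12}=\frac5{48}.$$
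Since $M_{P_+^u}$ is 2-Lipschitz, $J\ge5/96-o(1)>1/20$ for large $\kappa$ and every $u$.

Let $\mathcal A_tg(u)$ be the average of $g$ over the circle $\langle y,u\rangle=t$. On spherical harmonics of degree $\ell$, the operator $\mathcal A_t$ multiplies by the Legendre polynomial $p_\ell(t)$. For $|t|\le1/2$,
$$\sup_\ell|p_\ell(t)-p_\ell(0)|\le4\sqrt{|t|}$$
(Lafforgue, 2008; Haagerup and de Laat, 2013). So $\mathcal A_\varepsilon-\mathcal A_0$ has norm at most $4\sqrt\varepsilon$ on $L^2$ of the sphere. Apply this to each coordinate of $\phi(Y(\cdot))$. The average of $\|\Delta\phi\|^2$ over $u$ is then at most $16\varepsilon$. ∎

## D Proofs for Section 3.4

Let $\omega=(V_\tau)\in\mathcal B_{q,D}$ have weights $b$, and let $y\ne0$. In a common basis with $e_1=y$, we have $2d^2(y,\omega)=1+\|b\|^2-2b_1$. Moreover,
$$\|b\|^2=\int_0^12\tau\dim V_\tau\,d\tau,\qquad b_1=\int_0^11\{y\in V_\tau\}\,d\tau .$$
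So for any law $P$ on $W$,
$$M_P(\omega)=\tfrac12P(W\setminus0)+\int_0^1\big\{\tau\dim V_\tau-P(V_\tau\setminus0)\big\}\,d\tau .\tag{3}$$

**Proof of Theorem 3.7.** Let $E$ be a subspace of dimension $k\ge1$, and put $\lambda_k=(1-q^{-k})/k$. By convexity of $i\mapsto q^i$,
$$U_E(V\setminus0)\le\lambda_k\dim(V\cap E)$$
for every subspace $V$. For $P=U_E$, the integrand in (3) is therefore minimized by $V_\tau=E$ when $\tau\le\lambda_k$, and by $V_\tau=0$ otherwise. This family is $m(U_E)$.

Take a basis of $W$ that extends a basis of $H$. The last basis vector has weight $\lambda_D$ in $m(U_W)$ and weight zero in $m(U_H)$. Hence $J\ge\lambda_D/\sqrt2\ge1/(2D)$.

*Part (a).* Here $\Delta f=\langle f,q1_H-1\rangle$ in $L^2(U_W)$. Two distinct hyperplanes meet in a set of measure $q^{-2}$. So the functions $q1_H-1$ are centered and orthogonal, with squared norm $q-1$. By Bessel's inequality, at most $(q-1)/\eta^2$ hyperplanes have $|\Delta f|>\eta\,\mathrm{sd}_{P_-}(f)$. There are $(q^D-1)/(q-1)$ hyperplanes in all, so this is a fraction at most $1/(\eta^2q^{D-2})$.

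Report zero whenever zero is an admissible answer. Fix the procedure's random choices, and consider the $p$ summaries it selects when every answer is zero. These do not depend on $H$. For all but a fraction $p/(\eta^2q^{D-2})$ of hyperplanes, every answer is indeed zero, as it is when $P_+=P_-$.

*Part (b).* Under either model, given the $X_i$, one outcome lies in the span of another given outcome with probability at most $q^{2-D}$. So with probability at least $1-n^2q^{2-D}$, the outcomes are pairwise linearly independent. In that case all pairwise distances equal one. ∎

**Proof of Theorem 3.8.** *Part (a).* Apply Proposition 3.1 with $\Lambda=0$ and $\delta=1/(2D)$. Each step of an inductive mean requires one common basis. After $k$ steps all weights are multiples of $1/k$. So the test runs in polynomial time.

*Part (b).* For $E\subset W$,
$$Q_0(E)=\tfrac2\pi\Pr(X<c,\,T=0,\,Y\in E),$$
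$$Q_1(E)=\tfrac2\pi\big\{\Pr(X\ge c,\,T=1,\,Y\in E)-\Pr(X<c,\,T=1,\,Y\in E)\big\}.$$
Estimate these probabilities by sample frequencies, and let $\varepsilon=1/(200D^2)$. There are at most $2^{D^2}$ subspaces. By Hoeffding's inequality, $n=O(D^2/\varepsilon^2)=O(D^6)$ observations estimate every $Q_t(V\setminus0)$ within $\varepsilon$, with probability above $0.95$.

On that event, the integral in (3) is estimated within $\varepsilon$, uniformly in $\omega$. By (H1), each estimated minimizer is within $\sqrt{2\varepsilon}=1/(10D)$ of $m(Q_t)$. Reject when the two minimizers are at least $1/(4D)$ apart.

*Part (c).* Let $Q_0=Q_a=U_W$. Under the null, let $Q_1=U_W$. Under the alternative, let $Q_1=U_H$ with $H=\{(a,a\cdot s):a\in\mathbb F_2^{D-1}\}$. Then $J_c\ge1/(2D)$ by Theorem 3.7.

To the right of the cutoff, the outcomes are uniform under the null. Under the alternative they have law $\pi U_H+(1-\pi)U_W$. This is exactly the law of $(a,a\cdot s+e)$ in C1 with $\nu=(1-\pi)/2$.

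The covariates, the treatments and the outcomes on the left have the same known law under both hypotheses. They can be simulated in polynomial time, drawing the digits of each $X_i$ as the test reads them. A polynomial-time test thus yields a distinguisher whose advantage is its average power minus its rejection probability at this null. By C1, that difference is $o(1)$. ∎
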